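# Loss of Population Diversity—A One-Column Proof for Canonical Genetic Algorithms Without Mutation

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Leung, Gao, and Xu proved that a canonical genetic algorithm with positive fitness and no mutation becomes homogeneous with probability one, and that its degree of population diversity decreases monotonically to zero. We give a one-paragraph proof of their theorem by following a single column of the population matrix. It uses no transition probability of the population chain, no absorption theorem, and no hitting time. It also shows that, for population size $N$, the expected diversity is multiplied by at most $1-2^{1-N}$ in each generation, whatever the fitness function and the crossover probability. Strict decrease with positive probability is obtained under the necessary condition that the initial population is not almost surely homogeneous. Short proofs of their two companion theorems, on allele loss and on search ability (whose reachability part needs a positive crossover probability), are included.

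***Index Terms*—** Allele loss, genetic algorithms, genetic drift, population diversity, premature convergence.

## I. INTRODUCTION

Genetic algorithms (GAs) search a space of strings by repeatedly selecting, recombining, and mutating the members of a finite population. Selection and crossover only redistribute the bit values that are already present, so without mutation a value that disappears from a position never returns. This is one cause of premature convergence, and its theory has mostly been written in the language of finite Markov chains [1]–[4]. Fogel [2] proved that a GA without mutation ends in a population of identical individuals. Leung, Gao, and Xu [5] measured diversity by the number of positions at which the individuals disagree. Their main theorem [5, Theorem 3.2] contains Fogel's result and states that this number decreases monotonically to zero.

The shortest earlier proof known to us is the absorbing-chain argument, a version of which is given in [5]. It shows that the homogeneous populations form a closed set, that this set is accessible from every state, and that it is therefore reached almost surely. The assertions on diversity are then proved separately. Another tradition studies one bit position at a time. It goes back to the Wright–Fisher model [6] and includes the one-locus GA of Goldberg and Segrest [1], the Hamming-distance analysis of Louis and Rawlins [7], and the bounds of Doerr and Zheng [8] for neutral bits in estimation-of-distribution algorithms. Under a general fitness function, however, the positions interact, and one position need not form a Markov chain.

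In this paper, we observe that this interaction can be ignored. Given the present population, the next values at a fixed position are $N$ independent tosses of one coin. The rest of the population affects only the bias $a$ of that coin, and for every bias the tosses agree with probability

$$a^N+(1-a)^N\ge 2^{1-N}.$$

Once they agree, they agree forever. The whole theorem follows from this observation. The binomial sampling is classical [6], and the displayed expression and the location of its minimum occur in [5, Theorem 3.3 and Corollary 3.1]. There they are derived after the convergence theorem and serve a different purpose. Our contribution is to use this expression, with $a$ left uncomputed, as the entire proof of that theorem.

Section II describes the algorithm and the two properties of it that we need. Section III states the results and compares the proofs. Section IV tests the resulting bound on examples, and Section V concludes. The proofs are collected in the Appendix and rely on no result from the literature.

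## II. CANONICAL GENETIC ALGORITHMS AND THEIR OFFSPRING DISTRIBUTION

We use the model of [5]. Individuals are elements of $S=\{0,1\}^l$, and the fitness function $f:S\to(0,\infty)$ is arbitrary. A population $\vec X=(X_1,\dots,X_N)$ is viewed as the $N\times l$ matrix $(x_{im})$ whose rows are the individuals. We take $N\ge2$, since every population of size one is homogeneous.

The canonical genetic algorithm (CGA) starts from a population $\vec X(0)$ with any distribution. It builds $\vec X(k+1)$ from $\vec X(k)$ by $N$ independent repetitions of the following steps, each of which uses fresh randomness.

**Step 1)** *Selection.* Draw two parents $U,V$ independently from $\vec X(k)$, each row being chosen with probability proportional to its fitness.

**Step 2)** *Crossover.* With probability $p_c$, choose $c$ uniformly from $\{1,\dots,l\}$ and form the child $(u_1,\dots,u_{c-1},v_c,\dots,v_l)$. Otherwise the child is $U$.

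**Step 3)** *Mutation.* Flip each bit of the child independently with probability $p_m$.

The main proof uses only the following two facts.

**(F1)** *Given $\vec X(k)$, the rows of $\vec X(k+1)$ are independent and identically distributed.* This is how the algorithm is defined.

**(F2)** *If $p_m=0$, then, given $\vec X(k)$, a child has positive probability of carrying a value at position $m$ if and only if that value occurs in column $m$ of $\vec X(k)$.* Indeed, the child copies this bit from a parent, and any row may be drawn as both parents.

## III. DEGREE OF POPULATION DIVERSITY AND ITS COLUMNWISE ANALYSIS

The definitions below are equivalent to those of [5], and our three theorems carry the same numbers as their counterparts there. Theorem 3.2 is the main one. Its proof does not use the other two.

**Definition 3.1:** A column of $\vec X$ is *mixed* if it contains both 0 and 1, and *constant* otherwise. The *degree of population diversity* $\lambda(\vec X)$ is the number of mixed columns. The set of *homogeneous* populations is $\mathbf B=\{\vec X:\lambda(\vec X)=0\}$. We write $\lambda_k=\lambda(\vec X(k))$.

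**Definition 3.2:** The *minimum schema* $\mathbf L(\vec X)$ is the set of $Y\in S$ such that $y_m$ occurs in column $m$ of $\vec X$ for every $m$.

The first theorem identifies the strings that can be found without mutation.

**Theorem 3.1:** Let $p_m=0$ and $\vec X(0)=\vec X_0$.

1) If $p_c>0$, then every $Y\in\mathbf L(\vec X_0)$ is a row of $\vec X(l-1)$ with positive probability.
2) With probability one, no $Y\notin\mathbf L(\vec X_0)$ is ever a row of any $\vec X(k)$.

**Remark 3.1:** The condition $p_c>0$ is implicit in [5]. Without it, the population $(00,11)$ never produces $01$.

We now state the main theorem. Put $\rho=1-2^{1-N}$.

**Theorem 3.2:** Let $p_m=0$ and $0\le p_c\le1$, and let $\vec X(0)$ have any distribution.

1) With probability one, $\vec X(k)$ equals one and the same homogeneous population for all large $k$. Thus
$$P\Big\{\lim_{k\to\infty}\vec X(k)\in\mathbf B\Big\}=P\Big\{\lim_{k\to\infty}\lambda_k=0\Big\}=1.\tag{1}$$

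2) For every $k\ge0$,
$$P\{\lambda_{k+1}\le\lambda_k\}=1.\tag{2}$$

3) If $P\{\lambda_0>0\}>0$, then for every $k\ge0$,
$$P\{\lambda_{k+1}<\lambda_k\}>0.\tag{3}$$

4) For every $k\ge0$,
$$E\lambda_k\le\rho^k\,E\lambda_0.\tag{4}$$

**Remark 3.2:** Parts 1)–3) are assertions (9)–(12) of [5], and part 4) is additional. In [5], inequality (3) is printed without a hypothesis. It is false when $\lambda_0=0$ almost surely, because a nonnegative quantity cannot then decrease. Part 3) therefore covers every case in which the assertion is true.

**Remark 3.3:** Even when reduced to its essentials, the absorbing-chain proof of parts 1)–3) has five steps:

a) $\mathbf B$ consists of absorbing states.
b) Every population can enter $\mathbf B$.
c) By finiteness of the state space, the entrance probabilities are bounded away from zero, so absorption is certain.
d) Constant columns stay constant, which gives (2).
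e) The chain is outside $\mathbf B$ at time $k$ with positive probability, which together with b) gives (3).

The positivity in e) is needed but not verified in [5]. Our proof keeps the observation in d) and replaces the other steps by one inequality for one column, namely (9) in the Appendix. No minimum over populations is taken, and no selection or crossover probability is evaluated.

The shorter argument also gives a better geometric rate. For constant fitness, the lower bound of [5] on the probability of entering $\mathbf B$ in one step equals $N^{1-2N}$. This yields the ratio $1-N^{1-2N}$, whereas (4) has the ratio $1-2^{1-N}$.

**Remark 3.4:** Theorem 3.2 holds, with the same proof, for every process on $S^N$ that satisfies (F1) and (F2). In Steps 1) and 2), one may thus use uniform or multipoint crossover, a time-dependent positive fitness, or any selection rule that gives each row positive probability. If only the "only if" half of (F2) holds, as with truncation selection, parts 1), 2), and 4) remain valid. Independence cannot simply be dropped: permuting the rows uniformly at random satisfies the other requirements and never changes $\lambda$.

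**Corollary 3.1:** Let $p_m=0$ and $T=\inf\{k\ge 0:\vec X(k)\in\mathbf B\}$. Then

$$P\{T>k\}\le l\rho^k,\qquad ET\le\lceil 2^{N-1}\ln l\rceil+2^{N-1}.\tag{5}$$

So far the bias of a column has not been needed. For completeness we compute it, now with mutation allowed.

**Definition 3.3:** The *fitness ratios* of $\vec X$ at position $m$ are

$$a_m=\frac{\sum_{i:\,x_{im}=0}f(X_i)}{\sum_{i=1}^N f(X_i)},\qquad b_m=1-a_m.$$

**Theorem 3.3:** For all $p_c,p_m\in[0,1]$ and every position $m$,

$$P\{\text{column } m \text{ of }\vec X(1)\text{ contains no }1\mid\vec X(0)=\vec X\}=[a_m+(1-2a_m)p_m]^N,\tag{6}$$

$$P\{\text{column } m \text{ of }\vec X(1)\text{ contains no }0\mid\vec X(0)=\vec X\}=[b_m+(1-2b_m)p_m]^N.\tag{7}$$

## IV. EXACT EXAMPLES

Two examples with $p_m=0$ show what can be expected from (4).

*The constant is best possible.* Let $l=1$, $f(0)=N-1$, and $f(1)=1$, and start from one zero and $N-1$ ones. Then $a_1=1/2$, so Theorem 3.3 gives $E\lambda_1=\rho$, while $\lambda_0=1$. Hence, for each $N$, no smaller number can replace $\rho$ in (4) for all $f$, all starting populations, and all $k$.

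*Particular fitness functions lose diversity much faster.* Let $f$ be constant, and let $q_k$ be the fraction of zeros in a fixed column of $\vec X(k)$. Given $\vec X(k)$, the count $Nq_{k+1}$ is binomial with parameters $N$ and $q_k$. This gives the classical identity [6]

$$E[q_{k+1}(1-q_{k+1})]=(1-1/N)\,E[q_k(1-q_k)].$$

We always have $q_0(1-q_0)\le 1/4$, and a mixed column has $q_k(1-q_k)\ge(N-1)/N^2$. Therefore

$$E\lambda_k\le\frac{lN^2}{4(N-1)}\Big(1-\frac1N\Big)^k.$$

Thus (4) is a uniform guarantee and need not describe the long-run rate for a given $f$.

## V. CONCLUSION

We have derived the convergence theorem of [5] for the CGA without mutation from two properties: the children are independent and identically distributed, and they can inherit exactly the bit values that are present. One inequality for one column gives monotonicity, strict decrease from a nonhomogeneous start, and almost sure convergence, together with a rate that does not depend on the fitness function.

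Two questions are not addressed here.

1) For a fitness function that does not change during the run, can the bound on $ET$ in (5) be replaced by a polynomial in $N$ and $l$, uniformly in $f$?
2) What replaces $\rho$ when the children are dependent, as with elitism or two-child crossover?

## APPENDIX

***1) Proof of Theorem 3.1:*** By (F2), constant columns keep their values, which proves part 2).

For part 1), write $\vec X_0=(x_{rm})$. For $0\le j\le l-1$, let $\vec Z_j$ be the population whose $r$th row is

$$(y_1,\dots,y_j,x_{r,j+1},\dots,x_{rl}).$$

Then $\vec Z_0=\vec X_0$, and $\vec Z_{l-1}$ contains $Y$ because $y_l$ occurs in the last column of $\vec X_0$. For $1\le j\le l-1$, choose $i$ with $x_{ij}=y_j$. Row $i$ of $\vec Z_{j-1}$ begins with $y_1,\dots,y_j$, so crossing it with row $r$ at $c=j+1$ produces row $r$ of $\vec Z_j$. Each transition $\vec Z_{j-1}\to\vec Z_j$ therefore has positive probability. ∎

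***2) Proof of Theorem 3.2:*** Fix a column, and let $M_k$ be the event that it is mixed in $\vec X(k)$. Given $\vec X(k)$, its next $N$ entries are, by (F1), independent bits with a common probability $a$ of being zero. Hence

$$P\{M_{k+1}\mid\vec X(k)\}=1-a^N-(1-a)^N.\tag{8}$$

By (F2), a constant column keeps its value, so $M_{k+1}\subseteq M_k$ almost surely. This proves (2). Also by (F2), a mixed column has $0<a<1$, and then the right side of (8) lies in $(0,\rho]$, since $t^N<t$ on $(0,1)$ and $t^N$ is convex. Taking expectations,

$$0<P(M_{k+1})\le\rho\,P(M_k)\qquad\text{whenever }P(M_k)>0.\tag{9}$$

Thus $P(M_k)\le\rho^kP(M_0)\to0$. Almost surely, then, each of the $l$ columns becomes constant and never changes again, which is part 1). Summing the same bound over the columns gives (4). Finally, if $P\{\lambda_0>0\}>0$, choose a column with $P(M_0)>0$. By (9), the sequence $P(M_k)$ is positive and strictly decreasing, so $P(M_k\setminus M_{k+1})>0$ for every $k$. On this event one column becomes constant and almost surely none becomes mixed, which proves (3). ∎

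***3) Proof of Corollary 3.1:*** By (4), $P\{T>k\}\le P\{\lambda_k\ge1\}\le l\rho^k$. For $K=\lceil2^{N-1}\ln l\rceil$ we have $l\rho^K\le l\exp(-2^{1-N}K)\le1$. Hence

$$ET=\sum_{k\ge0}P\{T>k\}\le K+\frac{l\rho^K}{1-\rho}\le K+2^{N-1}.\qquad∎$$

***4) Proof of Theorem 3.3:*** The random choices in Step 2) decide which parent supplies bit $m$, and they are independent of the parents. Either parent has a zero there with probability $a_m$, so the child does too. After mutation this probability is

$$a_m(1-p_m)+(1-a_m)p_m=a_m+(1-2a_m)p_m.$$

Now (F1) gives (6), and exchanging 0 and 1 gives (7). ∎

## REFERENCES

[1] D. E. Goldberg and P. Segrest, "Finite Markov chain analysis of genetic algorithms," in *Proc. 2nd Int. Conf. Genetic Algorithms*, 1987, pp. 1–8.

[2] D. B. Fogel, "Asymptotic convergence properties of genetic algorithms and evolutionary programming: Analysis and experiments," *Cybern. Syst.*, vol. 25, no. 3, pp. 389–407, 1994.

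[3] G. Rudolph, "Convergence analysis of canonical genetic algorithms," *IEEE Trans. Neural Networks*, vol. 5, pp. 96–101, 1994.

[4] L. M. Schmitt, C. L. Nehaniv, and R. H. Fujii, "Linear analysis of genetic algorithms," *Theoret. Comput. Sci.*, vol. 200, pp. 101–134, 1998.

[5] Y. Leung, Y. Gao, and Z.-B. Xu, "Degree of population diversity—A perspective on premature convergence in genetic algorithms and its Markov chain analysis," *IEEE Trans. Neural Networks*, vol. 8, no. 5, pp. 1165–1176, 1997.

[6] S. Wright, "Evolution in Mendelian populations," *Genetics*, vol. 16, pp. 97–159, 1931.

[7] S. J. Louis and G. J. E. Rawlins, "Predicting convergence time for genetic algorithms," Tech. Rep., Dept. Comput. Sci., Indiana Univ., Bloomington.

[8] B. Doerr and W. Zheng, "Sharp bounds for genetic drift in EDAs," arXiv:1910.14389, 2019.
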